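# Learning on Hypergraphs When Most Hyperedges Are Irrelevant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labels are often smooth on only a small part of a hypergraph. We ask how well they can be predicted when a fraction $\alpha$ of the hyperedges is relevant, these hyperedges contain noisy nodes, and an adversary chooses all the others. The constant $\alpha$ may be arbitrarily small. For every block model with $n$ nodes and hyperedges of size $r$, we give variational formulas $\mathcal E_2(\alpha)\ge\dots\ge\mathcal E_r(\alpha)$. With slightly more than $n^{t/2}$ hyperedges and a constant number of labels, a polynomial-time estimator comes arbitrarily close to the error $\mathcal E_t(\alpha)$ against every adversary. For all but countably many $\alpha$, no low-degree polynomial does better with polynomially fewer than $n^{(t+1)/2}$ hyperedges, and no estimator at all does better than $\mathcal E_r(\alpha)$. For two classes and $n^\beta$ hyperedges, the resulting threshold for $\alpha$ has order $r^{-\lfloor\beta\rfloor}$, whereas with unlimited computation it is exponentially small in $r$. We also bound the error of the estimator without a block model.

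## 1 Introduction

A hypergraph records groups of objects, and learning on it usually means fitting a function that varies little within the groups. Variation can be measured through graph expansions [2], [3] or total variation [4]. Nguyen and Mamitsuka [1] observed that many hyperedges may be *irrelevant* to the label, and that relevant ones may contain *noisy nodes*. They proposed to learn functions that are smooth on only a few hyperedges.

Their theorems identify the relevant members of a fixed set of hyperedges when every node carries a noisy label. The prediction problem behind their proposal remains. If almost no labels are known, how many irrelevant hyperedges can be tolerated, and what error do they cause? Searching for the smoothest function does not answer this, because an irrelevant majority may be smooth for an unrelated labeling.

Learning from an unreliable majority with a few trusted observations was formalized by Charikar, Steinhardt and Valiant [5]. Meister and Valiant [6] studied evaluations of $r$-tuples and showed that a reliable fraction exponentially small in $r$ can suffice. In mean estimation, moments of order $t$ give errors of order $\alpha^{-O(1/t)}$, and moment matching gives lower bounds [7], [8]. For random constraint satisfaction, $t$-wise independence governs recovery [9], [10] and refutation [11], [12] at about $n^{t/2}$ constraints. Anderson, Manohar and Xu [13] find assignments of high value after a fraction of the constraints is replaced. Robust community detection on graphs is treated in [14], [15]. To our knowledge, no earlier result determines the prediction error, or the tolerable fraction, for sparse hypergraphs with an adversarial majority.

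This paper makes three contributions.

1. We give a polynomial-time estimator that alternates between selecting hyperedges and splitting nodes. We bound its error by the smoothness of the label on the relevant hyperedges alone (Theorem 1).
2. For every block model we give a formula for the attainable error (Theorem 2) and a matching lower bound (Theorem 3). At the top order, the lower bound applies to all estimators. At lower orders, it applies to low-degree polynomials.
3. We evaluate the formula for two classes. This measures how much robustness is gained by going beyond pairs of nodes.

Section 2 introduces the formula. Section 3 presents the estimator and the theorems, and Section 4 contains their proofs. Section 5 treats two classes, and Section 6 concludes.

## 2 The Cost of Hiding Labels on Hypergraphs

Let $V=\{1,\dots,n\}$. A hyperedge is a tuple $e\in V^r$, and a hypergraph is a multiset of hyperedges. Unordered hyperedges are covered by ordering them at random. Node $i$ has a label $y_i$ in a finite set $\mathcal Y\subset[0,1]$. We write $y_e=(y_{e_1},\dots,y_{e_r})$, and a subscript $T\subseteq\{1,\dots,r\}$ restricts a tuple to the positions in $T$. Throughout, $2\le t\le r$ and $b=\lfloor t/2\rfloor$.

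**Definition 1 (block model).** Fix a distribution $\pi$ on $\mathcal Y$ and a function $q:\mathcal Y^r\to[0,\infty)$ of mean 1 under $\pi^r$. The labels are i.i.d. from $\pi$. Given the labels, each tuple $e$ of distinct nodes occurs as a relevant hyperedge an independent $\mathrm{Poisson}(m\,q(y_e)/n^r)$ number of times.

The function $q$ describes both smoothness and noisy nodes. For example, let $\pi$ be uniform on $\{0,1\}$. Let a hyperedge pick a class, and let each member come from that class with probability $\theta$ and be a uniformly random node otherwise. With $s_j=2a_j-1$, this corresponds to
$$q(a)=\tfrac12\prod_j(1+\theta s_j)+\tfrac12\prod_j(1-\theta s_j).\tag{1}$$

Suppose an adversary concedes a *hint* $p_i$ for each node, namely a distribution on $\mathcal Y$ from which $y_i$ is drawn. Let the hints be i.i.d. from a law $\mu$ with mean $\pi$. The least squared error from the hints alone is
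$$\mathrm{err}(\mu)=\int \mathrm{Var}_{a\sim p}(a)\,d\mu(p).$$
We now measure how many hyperedges are needed to conceal everything else.

A function on $\mathcal Y^r$ has *order $t$* if it can be written as $g(a)=\sum_{|T|=t}g_T(a_T)$. Let $\|g\|$ be the minimum of $\sum_T\max|g_T|$ over such representations. Let $\mathcal G_t$ be the set of nonnegative functions of order $t$. For $\mathbf p=(p_1,\dots,p_r)$, let $\mathbb E_{\mathbf p}$ denote expectation over independent $a_j\sim p_j$.

**Definition 2 (hiding cost and critical error).**
$$c_t(\mathbf p)=\max\{\mathbb E_{\mathbf p}[qg]:g\in\mathcal G_t,\ \mathbb E_{\mathbf p}g\le1\},\qquad \kappa_t(\mu)=\int c_t\,d\mu^r,$$
$$\mathcal E_t(\alpha)=\sup\{\mathrm{err}(\mu):\ \mu\text{ has mean }\pi,\ \ \kappa_t(\mu)\le1/\alpha\}.\tag{2}$$

Hints that reveal the labels have cost 1, so the set in (2) is nonempty. The next lemma interprets the cost.

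**Lemma 1.** *The number $c_t(\mathbf p)$ is the least $c$ for which some $h\ge q$ satisfies $\mathbb E_{\mathbf p}[h\mid a_T]=c$ almost surely for all $|T|=t$.*

*Proof.* We may work on the product of the supports. Indeed, $h$ extends by the constant $\max q$, and $g$ extends by retracting each coordinate onto its support. The condition on $h$ says that $h=c+u$, with $u$ orthogonal to all functions of order $t$. Minimizing $c$ subject to $c+u\ge q$ is a feasible, bounded linear program. Its dual maximizes $\mathbb E_{\mathbf p}[qg]$ over $g\ge0$ of order $t$ and mean 1. ∎

Thus adding hyperedges at rate $h-q$ makes any $t$ labels in a hyperedge independent given the hints. Table 1 summarizes what follows for model (1).

**Table 1.** Two classes with $m=n^\beta$ and $\alpha<1/2$. In the first two rows, optimality is relative to low-degree polynomials. Implied constants depend only on $b$.

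| Hyperedges | Computation | Threshold for $\alpha$ | Error when $\theta=1$ |
|---|---|---|---|
| $1<\beta<2$, $r$ even | polynomial | $1/(1+(r-1)\theta^2)$ | $\asymp\min\{1,1/(\alpha r)\}$ |
| $b<\beta<b+1$, $2b\le r$ | polynomial | $\asymp(1+r\theta^2)^{-b}$ | $\asymp\min\{1,\alpha^{-1/b}/r\}$ |
| $\beta>1$ | unlimited | $2/((1+\theta)^r+(1-\theta)^r)$ | $\asymp\min\{1,\log(1/\alpha)/r\}$ |

## 3 The Select-and-Split Estimator

### 3.1 Supervised Learning

The learner receives the hypergraph and the labels of $L$ nodes. These nodes are drawn uniformly with replacement, independently of everything else. The risk of a prediction $\hat y$ is
$$\mathrm{Risk}=\mathbb E\,\frac1n\sum_i(\hat y_i-y_i)^2 .$$
Let $H$ be the empirical distribution of all observed hyperedges and $H_0$ that of the relevant ones. Let $U$ be uniform on $V^r$.

### 3.2 Selecting Hyperedges and Splitting Nodes

The estimator compares $H$ with $U$ through a tractable family of tests. For a finite set $I$, let $\Gamma(I)$ be the set of matrices $(\langle x_u,x'_v\rangle)_{u,v\in I}$ formed from unit vectors.

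**Definition 3 (tests).** The family $\mathcal T$ consists of the following functions on $V^t$.

- For even $t$, identify $V^t$ with $V^b\times V^b$ and let $\mathcal T=\Gamma(V^b)$.
- For odd $t$, identify $V^t$ with $V^b\times V^b\times V$. The tests are $\tau(u,v,k)=\langle W_{uv},x_k\rangle$, with unit vectors such that some $Q\in\Gamma(V^b\times V^b)$ satisfies
$$\langle W_{uv},W_{u'v'}\rangle=Q_{(u,u'),(v,v')}\quad\text{whenever }(u,v)\ne(u',v').$$

In both cases $\mathcal T$ is convex, symmetric and bounded by 1. It contains every product $f_1(i_1)\cdots f_t(i_t)$ of sign functions. By convexity it also contains every such product with factors in $[-1,1]$. The *exhaustive* version of the estimator takes $\mathcal T$ to be exactly the convex hull of these products.

Given a partition of $V$, let $z(e)$ be the tuple of cells containing $e_1,\dots,e_r$. Let $\mathcal F$ consist of the functions $e\mapsto\tau_{z(e)}(e_T)$, where $|T|=t$ and a test $\tau_z\in\mathcal T$ is chosen for each $z$.

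**Definition 4 (select and split).** Fix $\varepsilon\in(0,1)$ and start with the partition $\{V\}$. Repeat the following for $J=\lceil\varepsilon^{-4}\rceil$ rounds.

1. *Select.* Start with the function $\phi=0$ on $V^r$. Put $w=1/(1+\exp\phi)$ and
$$\mathrm{disc}(f)=\mathbb E_H[wf]-\varepsilon^{-1}\mathbb E_U[(1-w)f].$$
Find $f\in\mathcal F$ maximizing $\mathrm{disc}$ to within $\varepsilon/2$. If $\mathrm{disc}(f)\ge\varepsilon/2$, replace $\phi$ by $\phi+\varepsilon^2f$, update $w$, and search again. Otherwise keep $w$.
2. *Split.* Draw a position $j$, a tuple $e\in V^r$ and a threshold $u\in[0,1]$, uniformly and independently. Split every cell by the set $\{i:w(e_1,\dots,e_{j-1},i,e_{j+1},\dots,e_r)<u\}$.

Finally, predict on each cell the average of its observed labels, or $1/2$ if there are none.

### 3.3 Properties

**Computation.** Each maximization separates into semidefinite programs of size $n^{O(t)}$ whose variables are Gram matrices. Identity matrices are strictly feasible. By Lemma 3 below, the number of programs is bounded in terms of $\varepsilon$ and $r$. The running time is therefore polynomial for fixed $\varepsilon$ and $r$.

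**Labels.** There are at most $N=2^J$ cells, whatever the value of $n$. They are computed without labels and without knowledge of $q$ or $\pi$.

**Inserted nodes.** Suppose the adversary may also insert up to $s$ nodes into each relevant hyperedge. Replace each hyperedge of size at most $r+s$ by its subtuples of length $r$. The upper bounds below then hold with $\alpha/\binom{r+s}{r}$ in place of $\alpha$.

**Related formulations.** Selection is a form of the dense model theorem [16], implemented with the loss of noise-contrastive estimation [17]. Splitting is a weak regularity argument [18] using random neighborhoods [19]. Regularity has also been used to list-decode codes [20]. The tests for odd $t$ follow refutation algorithms [11] and their interpretation through Rademacher complexity [21]. The duality in Lemma 1 parallels that of [11].

### 3.4 Error Bounds

#### 3.4.1 General assumptions

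We let $n\to\infty$ with $r$, $t$, $\mathcal Y$, $\alpha\in(0,1)$ and $B$ fixed. We write $x\gg x'$ for $x/x'\to\infty$.

**(1) Relevant hyperedges.** These are $m$ independent draws from a distribution $P$ on $V^r$ with $P(e)\le Bn^{-r}$. The distribution may depend on $y$.

**(2) Irrelevant hyperedges.** An adversary sees $y$ and the relevant hyperedges, and adds arbitrary hyperedges. With probability $1-o(1)$, at least a fraction $\alpha$ of the resulting hyperedges is relevant.

**(3) Growth.** We have $m\gg n^{t/2}$ for even $t$, and $m\gg n^{t/2}\log^2n$ for odd $t$. The exhaustive version requires only $m\gg n$.

#### 3.4.2 Error bound from smoothness

We use the smoothness measure for joint selection in [1],
$$ss(y,e)=\min_x\frac1r\sum_j|y_{e_j}-x|.$$

**Theorem 1.** *Assume (1)–(3), with $t$ even. Suppose that the average of the $r$ marginals of $P$ is uniform and that $\mathbb E_P\,ss(y,e)\le\gamma$. For every $\delta>0$ there are constants $\varepsilon$ and $L_0$ such that, for $L\ge L_0$,*
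$$\limsup_n\mathrm{Risk}\le\gamma+\alpha^{-1/t}\sqrt{\frac{t}{8r}}+\delta .$$

The irrelevant hyperedges therefore add little to the bound once $\alpha$ is large compared with $(t/r)^{t/2}$.

#### 3.4.3 Optimal error for block models

**Theorem 2.** *In any block model, assume (2) and (3). For every $\delta>0$ there are constants $\varepsilon$ and $L_0$ such that, for $L\ge L_0$ and every adversary,*
$$\limsup_n\mathrm{Risk}\le\mathcal E_t(\alpha)+\delta .$$

An estimator has *degree $D$* if each $\hat y_i$ is a polynomial of degree at most $D$ in the multiplicities of the hyperedges. Its coefficients may depend arbitrarily on the labeled sample. Write $\mathcal E_t(\alpha+)=\lim_{\alpha'\downarrow\alpha}\mathcal E_t(\alpha')$.

**Theorem 3.** *In any block model, let $m\to\infty$ and $L\le\sqrt n$. For every $\delta>0$ there is an adversary satisfying (2) such that*
$$\liminf_n\mathrm{Risk}\ge\mathcal E_t(\alpha+)-\delta$$
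*holds*

1. *for every estimator, if $t=r$;*
2. *for every estimator of degree $D$ with $mD^{r+4}=o(n^{(t+1)/2})$, if $t<r$.*

Since $\mathcal E_t$ is nonincreasing, $\mathcal E_t(\alpha+)=\mathcal E_t(\alpha)$ outside a countable set. Outside this set, the theorems have two consequences.

First, $\mathcal E_r(\alpha)$ is the limiting minimax risk whenever $m\gg n$ and $1\ll L\le\sqrt n$.

Second, let $m=n^\beta$ with $t/2<\beta<(t+1)/2$. Then $\mathcal E_t(\alpha)$ is approached in polynomial time, and polynomials of degree $n^c$ cannot improve it, for some $c>0$. A low-degree bound is standard evidence of computational hardness [22], but it does not cover all polynomial-time algorithms.

The adversary in Theorem 3 never looks at the relevant hyperedges. It adds a second block model indexed by labels and hints. Theorem 2 shows that no more elaborate attack can force a larger error.

## 4 Proof for the Error Bounds

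### 4.1 Selection and splitting

In this subsection we assume (1)–(3) and fix $y$. Changing the risk by $o(1)$, we may suppose that the relevant fraction is always at least $\alpha$. Then $H\ge\alpha H_0$. All estimates are uniform in $y$, $P$ and the adversary. We begin with three lemmas.

**Lemma 2.** *Let $X_1,\dots,X_m$ be i.i.d. on $V^t$, with point probabilities at most $Bn^{-t}$. Let $\sigma_l$ be independent uniform signs. Under (3),*
$$\rho:=\mathbb E\sup_{\tau\in\mathcal T}\frac1m\sum_l\sigma_l\tau(X_l)\to0 .$$

*Proof.* For the convex hull of $M$ functions bounded by 1, this expectation is at most $\sqrt{2\log M/m}$. This settles the exhaustive version, where $M\le2^{tn}$. By Grothendieck's inequality, $\Gamma(V^b)$ lies in twice the convex hull of the rank-one sign matrices. There are at most $2^{2n^b}$ of these, which settles even $t$.

Let $t$ be odd. Averaging over leave-one-out samples shows that $\rho$ is nonincreasing in $m$. We may thus take $m=\lceil n^{t/2}\log^2n\rceil$. Put $\Delta=mn^{-t/2}$ and $X_l=(u_l,v_l,k_l)$.

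**Step 1: reduction to a matrix.** By Cauchy–Schwarz over $k\in V$,
$$\Big(\sum_l\sigma_l\tau(X_l)\Big)^2\le n\sum_{l,l':\,k_l=k_{l'}}\sigma_l\sigma_{l'}\langle W_{u_lv_l},W_{u_{l'}v_{l'}}\rangle .$$
The expected number of pairs with $X_l=X_{l'}$ is at most $m+Bm^2n^{-t}$. For every other pair in this sum, let $M_{ll'}$ be the $n^{2b}\times n^{2b}$ matrix with a single 1, in row $(u_l,u_{l'})$ and column $(v_l,v_{l'})$. Set all remaining $M_{ll'}$ to zero, and let $S=\sum\sigma_l\sigma_{l'}M_{ll'}$. These pairs contribute $\langle Q,S\rangle\le n^{2b}\|S\|_{\rm op}$. Hence
$$\rho^2\le n/m+Bn^{1-t}+\Delta^{-2}\,\mathbb E\|S\|_{\rm op}.\tag{3}$$

**Step 2: averaging over signs.** We apply decoupling and the iterated noncommutative Khintchine inequality [23], [24]. For $d\times d$ matrices with $M_{ll}=0$, they bound $\mathbb E_\sigma\|S\|_{\rm op}$ by $C\log(d+m)$ times the largest of
$$\Big\|\sum M_{ll'}M_{ll'}^\top\Big\|_{\rm op}^{1/2},\quad\Big\|\sum M_{ll'}^\top M_{ll'}\Big\|_{\rm op}^{1/2},\quad\|(M_{ll'})_{l,l'}\|_{\rm op},\quad\|(M_{l'l})_{l,l'}\|_{\rm op}.$$
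The last two are block matrices.

**Step 3: bounding the four norms.** Let $n_{uk}$ count the samples with $(u_l,k_l)=(u,k)$. Except with probability $\exp(-\Omega(m))$, the sample can be coupled inside a Poisson process of intensity $2Bmn^{-t}$ per point. The $n_{uk}$ are then dominated by independent Poisson variables of mean
$$\lambda=2Bmn^{-b-1}=O(n^{-1/2}\log^2n).$$
For a large constant $C_0$, all these variables are at most $C_0$ with probability $1-O(m^{-2})$. The same holds for the counts of $(v_l,k_l)$. Both block matrices then have row and column sums at most $C_0$, and so have norm at most $C_0$.

The matrix $\sum M_{ll'}M_{ll'}^\top$ is diagonal. Its entry at $(u,u')$ is at most $\sum_kn_{uk}n_{u'k}$ if $u\ne u'$, and at most $\sum_kn_{uk}(n_{uk}-1)$ otherwise. For the dominating variables, each sum has independent terms and mean $n\lambda^2=4B^2\Delta^2$. Truncate the terms at $C_0^2$ and apply Chernoff's bound. Since $\Delta^2\ge\log^4n$, all entries are at most $8B^2\Delta^2$ with probability $1-O(m^{-2})$. The matrix $\sum M_{ll'}^\top M_{ll'}$ is treated in the same way.

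We always have $\|S\|_{\rm op}\le m^2$. Therefore $\mathbb E\|S\|_{\rm op}=O(\Delta\log n)$, and (3) gives $\rho^2=O(1/\log n)$. ∎

The next lemma shows that selection keeps almost all of the weight of the relevant hyperedges.

**Lemma 3.** *Selection stops after at most $8\varepsilon^{-4}$ updates, with $|\mathrm{disc}(f)|\le\varepsilon$ for all $f\in\mathcal F$. There is a random variable $\zeta\ge0$, with $\mathbb E\zeta\to0$, such that in every round:*

1. *$\mathbb E_{H_0}(1-w)\le2B\varepsilon+\zeta$;*
2. *$\mathbb E_PG\le\mathbb E_{H_0}G+\zeta$ for every $G:V^r\to[0,1]$ that depends only on $(z(e),y_e)$.*

*Proof.* Consider the nonnegative loss
$$\Phi(\phi)=\mathbb E_H\log(1+\exp(-\phi))+\varepsilon^{-1}\mathbb E_U\log(1+\exp\phi).$$
In a direction $f\in\mathcal F$, its derivative is $-\mathrm{disc}(f)$ and its second derivative is at most $1/(2\varepsilon)$. Each update therefore lowers it by at least $\varepsilon^3/2-\varepsilon^3/4$. As $\Phi(0)\le2/\varepsilon$, there are at most $8\varepsilon^{-4}$ updates. In particular $\phi\in8\varepsilon^{-2}\,\mathrm{conv}\,\mathcal F$. The stopping rule and the symmetry of $\mathcal F$ give the bound on $\mathrm{disc}$.

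Taking $f=1$ gives $\mathbb E_U(1-w)\le\varepsilon(1+\varepsilon)$. Hence $\mathbb E_P(1-w)\le2B\varepsilon$.

It remains to compare $P$ with $H_0$. Fix a partition with at most $N$ cells. Omitting sample points does not increase an expected Rademacher supremum, by Jensen's inequality. Summing over $T$ and $z$ shows that the Rademacher average of $\mathcal F$ is at most $2^rN^r\rho$, where $\rho$ is the largest value in Lemma 2 over the marginals of $P$. The map $\phi\mapsto1-w$ is $\frac14$-Lipschitz. Symmetrization and contraction give
$$\mathbb E\sup_{\phi\in8\varepsilon^{-2}\mathrm{conv}\mathcal F}(\mathbb E_{H_0}-\mathbb E_P)(1-w)\le4\varepsilon^{-2}2^rN^r\rho .$$
Changing one sample changes this supremum by at most $1/m$. By the bounded differences inequality, maximizing over the at most $N^n$ partitions adds $O(\sqrt{n\log N/m})=o(1)$ to the expectation.

For the second claim it suffices to consider $\{0,1\}$-valued $G$. Over all partitions there are at most $N^n2^{(N|\mathcal Y|)^r}$ of these, so Hoeffding's inequality bounds the expected supremum by $o(1)$. Let $\zeta$ be the larger of the two suprema. ∎

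Now pick one of the $J$ rounds uniformly at random, and consider the partition at its start. Let $p_i$ be the empirical distribution of the true labels in the cell of $i$. Let $\hat\mu$ be the law of $p_i$ for a uniform node $i$, and let $\mathbf p_z$ be the tuple of label distributions of the cells in $z$.

**Lemma 4.** *We have*
$$\mathrm{Risk}\le\mathbb E\,\mathrm{err}(\hat\mu)+N/(2L).\tag{4}$$
*Moreover, there is a random variable $\xi\ge0$ with $\limsup_n\mathbb E\xi\le C\varepsilon$, where $C=C(r,|\mathcal Y|,B)$, with the following property. For all $A>0$ and all choices of $g_z\in\mathcal G_t$ with $\|g_z\|\le A$,*
$$\alpha\,\mathbb E_P\,g_{z(e)}(y_e)\le\max_z\mathbb E_{\mathbf p_z}g_z+A\xi.\tag{5}$$

*Proof.* **Step 1: the final averages.** Refining a partition cannot increase the average variance within cells. If a final cell receives $k$ labels, its mean is estimated with expected squared error at most $1/(2(k+1))$. If it contains a fraction $x$ of the nodes, then $\mathbb E(k+1)^{-1}\le1/(Lx)$. Weighting by $x$ and summing over cells proves (4).

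**Step 2: passing to uniform tuples.** Put $G(e)=g_{z(e)}(y_e)$ and $\bar G(e)=\mathbb E_{\mathbf p_{z(e)}}g_{z(e)}$. Both take values in $[0,A]$. Lemma 3, together with $H\ge\alpha H_0$ and $wG\ge0$, gives
$$\alpha\mathbb E_PG\le\mathbb E_H[wG]+2A(B\varepsilon+\zeta).$$
By the definition of $\mathrm{disc}$,
$$\mathbb E_H[wG]=\mathbb E_H[w\bar G]+\mathrm{disc}(G-\bar G)+\varepsilon^{-1}\mathbb E_U[(1-w)(G-\bar G)].\tag{6}$$
The first term is at most $\max\bar G$. For the second, note that $\bar G\in A\mathcal F$ and
$$G(e)=\sum_{|T|=t}\ \sum_{a\in\mathcal Y^T}g_{z(e),T}(a)\prod_{j\in T}\mathbf 1\{y_{e_j}=a_j\}.$$
Each summand lies in $A\mathcal F$. The second term is thus at most $(1+2^r|\mathcal Y|^r)A\varepsilon$.

**Step 3: the last term of (6).** Define $G_j(e)$ by evaluating $g_{z(e)}$ at the true labels in positions $1,\dots,j$ and averaging the other positions under $\mathbf p_{z(e)}$. Then $G_0=\bar G$, $G_r=G$, and
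$$G_j(e)-G_{j-1}(e)=\sum_{a\in\mathcal Y}\psi_{j,a}(e)\big(\mathbf 1\{y_{e_j}=a\}-p_{e_j}(a)\big).$$
Here $\psi_{j,a}(e)\in[0,A]$ depends on $e_j$ only through its cell.

Write $1-w=\int_0^1\mathbf 1\{w<u\}\,du$. Fix $j$, $u$ and all coordinates of $e$ except $e_j$. These choices determine a split. Let $p'_i$ be the label distributions after that split. As a function of $e_j$, the product $\mathbf 1\{w<u\}\psi_{j,a}$ is constant on the new cells. When averaging over $e_j$, we may therefore replace $\mathbf 1\{y_{e_j}=a\}$ by $p'_{e_j}(a)$. Summing over $a$ and $j$ yields
$$\mathbb E_U[(1-w)(G-\bar G)]\le Ar\omega,\qquad \omega=\mathbb E_{\rm split}\frac1n\sum_i\|p'_i-p_i\|_1 .$$

**Step 4: most splits change little.** The quantity $\frac1n\sum_i\|p_i\|_2^2$ lies in $[0,1]$. By orthogonality, a split increases it by $\frac1n\sum_i\|p'_i-p_i\|_2^2$. The expected increase in a uniformly chosen round is thus at most $1/J$. Cauchy–Schwarz gives $\mathbb E\omega\le\sqrt{|\mathcal Y|/J}\le\sqrt{|\mathcal Y|}\,\varepsilon^2$. Hence (5) holds with
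$$\xi=2B\varepsilon+2\zeta+(1+2^r|\mathcal Y|^r)\varepsilon+r\omega/\varepsilon.\qquad∎$$

### 4.2 Upper bounds

**Proof of Theorem 1.** Let $\bar y_i$ be the mean label in the cell of $i$, and put $Z(e)=\frac1r\sum_j(y_{e_j}-\bar y_{e_j})$. The assumption on the marginals gives
$$\mathrm{err}(\hat\mu)=\mathbb E_P\frac1r\sum_j\big(y_{e_j}-\tfrac12\big)\big(y_{e_j}-\bar y_{e_j}\big)\le\gamma+\tfrac12\mathbb E_P|Z|.$$
For the inequality, write $y_{e_j}-\frac12=(y_{e_j}-x)+(x-\frac12)$, where $x\in[0,1]$ attains $ss(y,e)$.

We have $Z(e)^t=g_{z(e)}(y_e)$ with $g_z\ge0$. Expanding the power shows that $g_z$ has order $t$ and $\|g_z\|\le1$. Integrating Hoeffding's tail bound gives
$$\mathbb E_{\mathbf p_z}g_z\le2\,(t/2)!\,(2r)^{-t/2}\le\big(t/(2r)\big)^{t/2}.$$
By (5) and Jensen's inequality, $\mathbb E_P|Z|\le\alpha^{-1/t}\big(\sqrt{t/(2r)}+\xi^{1/t}\big)$. Apply (4), choosing first $\varepsilon$ small and then $L_0$ large. ∎

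**Proof of Theorem 2.**

**Step 1: continuous costs.** Let $c^A$ be defined as $c_t$, with the extra constraint $\|g\|\le A$. Then $c^A\uparrow c_t$ as $A\to\infty$. If $g$ is feasible at $\mathbf p$, then $g/(1+A\sum_j\|p_j-p'_j\|_1)$ is feasible at $\mathbf p'$. It follows that $c^A$ is continuous. In particular, $\kappa_t$ is lower semicontinuous under weak convergence, and the supremum in (2) is attained.

**Step 2: stability.** Call $\mu$ *$\eta$-feasible* if its mean is within $\eta$ of $\pi$ in $\ell_1$ and
$$\alpha\int c^A\,d\mu^r\le1+A\eta\qquad\text{for all }A>0 .$$
We claim that, for some $\eta>0$, every $\eta$-feasible $\mu$ has $\mathrm{err}(\mu)\le\mathcal E_t(\alpha)+\delta/3$. Otherwise, take a weak limit of counterexamples with $\eta\to0$. The limit has mean $\pi$ and error at least $\mathcal E_t(\alpha)+\delta/3$. By Step 1 and monotone convergence, its cost is at most $1/\alpha$. This contradicts (2).

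**Step 3: feasibility of $\hat\mu$.** Condition on $y$ and on the number of relevant hyperedges. These hyperedges are then i.i.d. from the law $P$ proportional to $q(y_e)$ on tuples of distinct nodes. With probability $1-o(1)$:

- their number is $(1+o(1))m$;
- the label frequencies, which form the mean of $\hat\mu$, are $\pi+o(1)$;
- assumption (1) holds with $B=2\max q$, and $\sum_e|P(e)-q(y_e)n^{-r}|=o(1)$.

Choose $g_z$ to attain $c^A(\mathbf p_z)$. Under $U$, the distributions $p_{e_j}$ are i.i.d. from $\hat\mu$. Given the cells, the labels are independent with these distributions. Thus
$$\mathbb E_U\big[q(y_e)\,g_{z(e)}(y_e)\big]=\int c^A\,d\hat\mu^r .$$
By (5), $\hat\mu$ is $(\xi+o(1))$-feasible. By Markov's inequality, it fails to be $\eta$-feasible with probability at most $C\varepsilon/\eta+o(1)$. Choose $\varepsilon$ with $C\varepsilon/\eta\le\delta/3$, and then $L_0$ with $N/(2L_0)\le\delta/3$. Now (4) gives the theorem. ∎

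### 4.3 Lower bound

We first prove a Poisson version of the cumulant bound of Schramm and Wein [22]. We write $\mathrm{cum}$ for the joint cumulant.

**Lemma 5.** *Let $x$ and finitely many $\lambda_e\ge\lambda_0>0$ be bounded random variables. Given these, let $X_e\sim\mathrm{Poisson}(\lambda_e)$ be independent. Every polynomial $f$ of degree at most $D$ satisfies*
$$\mathbb E(f(X)-x)^2\ge\mathbb Ex^2-\Sigma,\qquad\Sigma=\sum_{d=0}^D\frac1{d!\,\lambda_0^d}\sum_{e^1,\dots,e^d}\mathrm{cum}(x,\lambda_{e^1},\dots,\lambda_{e^d})^2 .$$

*Proof.* Write $X=W+X'$, where the $W_e$ are i.i.d. $\mathrm{Poisson}(\lambda_0)$ and independent of $(x,X')$. Let $F(k)=\mathbb Ef(k+X')$. Jensen's inequality gives $\mathbb EF(W)^2\le\mathbb Ef(X)^2$.

Let $\nabla_e$ be the forward difference in coordinate $e$. On polynomials, averaging over a $\mathrm{Poisson}(\nu)$ shift of that coordinate is the operator $\exp(\nu\nabla_e)$. Define the formal power series
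$$K(s)=\mathbb E\exp\sum_e(\lambda_e-\lambda_0)s_e,\qquad K_x(s)=\mathbb E\Big[x\exp\sum_e(\lambda_e-\lambda_0)s_e\Big].$$
Then $F=K(\nabla)f$, and $\mathbb E[xf(k+X')]=(K_x/K)(\nabla)F(k)$. The series $K_x/K$ generates the joint cumulants in which $x$ appears once. Hence
$$\mathbb E[xf(X)]=\sum_{d\le D}\frac1{d!}\sum_{e^1,\dots,e^d}\mathrm{cum}(x,\lambda_{e^1},\dots,\lambda_{e^d})\ \mathbb E\nabla_{e^1}\cdots\nabla_{e^d}F(W).$$
Parseval's identity for Charlier polynomials states that
$$\mathbb EF(W)^2=\sum_d\frac{\lambda_0^d}{d!}\sum_{e^1,\dots,e^d}\big(\mathbb E\nabla_{e^1}\cdots\nabla_{e^d}F(W)\big)^2 .$$
Cauchy–Schwarz gives $(\mathbb E[xf])^2\le\Sigma\,\mathbb Ef^2$. Therefore $\mathbb Ef^2-2\mathbb E[xf]\ge-\Sigma$. ∎

**Proof of Theorem 3.**

**Step 1: the adversary.** Choose $\mu$ with mean $\pi$, and $\eta>0$, such that
$$\mathrm{err}(\mu)\ge\mathcal E_t(\alpha+)-\delta,\qquad\kappa_t(\mu)+2\eta<1/\alpha.$$
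For each $\mathbf p$, let $h_{\mathbf p}$ be the optimizer in Lemma 1 of least Euclidean norm. This choice is semialgebraic in $\mathbf p$, and hence measurable.

Replace $h_{\mathbf p}$ by the constant $\max q$ whenever $\max h_{\mathbf p}$ exceeds a cutoff. For a large enough cutoff, this raises $\int\mathbb E_{\mathbf p}h_{\mathbf p}\,d\mu^r$ by at most $\eta$. Then add $\eta$ to every $h_{\mathbf p}$. For some constant $C_1$ we now have
$$q+\eta\le h_{\mathbf p}\le C_1,\qquad\int\mathbb E_{\mathbf p}h_{\mathbf p}\,d\mu^r<1/\alpha,$$
$$\mathbb E_{\mathbf p}[h_{\mathbf p}\mid a_T]=\mathbb E_{\mathbf p}h_{\mathbf p}\quad\text{for all }|T|\le t.\tag{7}$$

The adversary draws hints from their conditional law given the labels, so that the $p_i$ are i.i.d. from $\mu$ and $y_i\sim p_i$. Write $\mathbf p_e$ for the hints on $e$. It adds each tuple of distinct nodes a Poisson number of times, with mean $mn^{-r}(h_{\mathbf p_e}-q)(y_e)$. The observed multiplicities are then conditionally independent Poisson variables with means
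$$\lambda_e=mn^{-r}h_{\mathbf p_e}(y_e).$$
By the laws of large numbers for U-statistics and Poisson variables, the relevant count divided by $m$ tends to 1. Likewise, the total count divided by $m$ tends to a limit below $1/\alpha$. Thus (2) of the general assumptions holds.

Condition from now on on the hints and the labeled sample. Fix an unlabeled node $i$ and put $x=y_i-\mathbb E[y_i\mid p_i]$. It suffices to show, uniformly in the conditioning, that the error at $i$ is at least $\mathbb Ex^2-o(1)$. Averaging over nodes and hints then gives $\mathrm{err}(\mu)-o(1)$.

If $t=r$, then (7) makes every $\lambda_e$ constant. The hypergraph is independent of $x$, which proves the first claim.

**Step 2: vanishing cumulants.** Let $t<r$. We apply Lemma 5 with $\lambda_0=\eta mn^{-r}$. The term $d=0$ vanishes.

In a sequence $e^1,\dots,e^d$, call a position *exposed* if its node is $i$, is labeled, or occurs in another position. The cumulant vanishes if $i$ does not occur, since $x$ is then independent of the other arguments.

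It also vanishes if some $e^l$ has at most $t$ exposed positions. Indeed, the labels in the remaining positions of $e^l$ affect no other argument. By (7), averaging over them replaces $\lambda_{e^l}$ by the same constant in every mixed moment. A cumulant of at least two variables is zero if one of them is constant.

**Step 3: counting the remaining sequences.** Partition the $rd$ positions according to equality of nodes, and mark each class as $i$, labeled, or neither. There are at most $(3rd)^{rd}$ such patterns.

An unexposed position has at most $n$ choices of node. An exposed class of size $k$ has at most $n^{k/2}$ choices, because $L\le\sqrt n$. The class of $i$ has one choice, which is at most $n^{(k-1)/2}$. At least $(t+1)d$ positions are exposed. Each pattern therefore accounts for at most $n^{rd-(t+1)d/2-1/2}$ sequences.

The formula for cumulants in terms of moments bounds each cumulant in absolute value by $(d+1)^{d+1}(C_1mn^{-r})^d$. Since $(d+1)^{d+1}\le(2d)^{2d}$, there is a constant $C_2$ with
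$$\Sigma\le n^{-1/2}\sum_{d=1}^D\Big(\frac{C_2\,d^{\,r+4}\,m}{n^{(t+1)/2}}\Big)^d=o(1).$$
This proves the second claim. ∎

## 5 Two-Class Examples

We now evaluate the critical error for model (1). A hint is identified with the probability $p$ of label 1, so $\mathrm{err}(\mu)=\int p(1-p)\,d\mu$. Ignoring the hypergraph gives error $1/4$. For $\theta=1$, the hiding cost is closely related to the largest probability that $t$-wise independent bits are all 1, studied in [25].

We use the inequality $\|g\|_2\le3^t\|g\|_1$ for polynomials of degree at most $t$ on the uniform cube $\{\pm1\}^k$ [26, Chapter 9]. If $g\ge0$ has mean at most 1, Cauchy–Schwarz then bounds its Fourier coefficients by
$$\sum_{|S|\text{ even}}\theta^{|S|}|\hat g(S)|\le3^t\Big(\sum_{l\le b}\binom k{2l}\theta^{4l}\Big)^{1/2}\le3^t(1+k\theta^2)^b.\tag{8}$$

### 5.1 Irrelevant Hyperedges

**Proposition 1.** *Let $\theta=1$.*

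1. *For $\alpha\le1/2$, we have $\mathcal E_t(\alpha)\asymp\min\{1,\alpha^{-1/b}/r\}$, with constants depending only on $t$.*
2. *For $\alpha\ge2^{1-r}$, we have $\mathcal E_r(\alpha)=u/4$, where $u\in[0,1]$ solves*
$$(1+u)^r-2^{r-1}u^r=1/\alpha .$$

*Proof.* Here $q=2^{r-1}$ on the two constant tuples, and $q=0$ elsewhere. For any $\mu$ of mean $1/2$, let $u=\mu(0<p<1)$. Then $\mathrm{err}(\mu)\le u/4$. Equality holds for the *erasure law*, which has mass $u$ at $1/2$ and mass $(1-u)/2$ at each of 0 and 1.

*First claim, upper bound.* By symmetry we may assume $\int_{0<p<1}2(1-p)\,d\mu\ge u$. If all $p_j>0$, put
$$g(a)=\Big(\sum_{|S|=b}\prod_{j\in S}\Big(\frac{a_j}{p_j}-1\Big)\Big)^2,\qquad K=\sum_{|S|=b}\prod_{j\in S}\frac{1-p_j}{p_j}.$$
Then $\mathbb E_{\mathbf p}g=K$ and $g(1,\dots,1)=K^2$, so $c_t(\mathbf p)\ge2^{r-1}K\prod_jp_j$. Integration gives $\kappa_t(\mu)\ge\frac12\binom rbu^b$. A feasible $\mu$ therefore has $u\le2b\,\alpha^{-1/b}/r$.

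*First claim, lower bound.* Take the erasure law, and suppose $k$ coordinates are erased. If $k=0$, then $c_t(\mathbf p)=\mathbb E_{\mathbf p}q$. If $k\ge1$, then (8) shows that every feasible $g$, viewed on the erased signs, satisfies $g(s)\le g(s)+g(-s)\le C_tk^b$. Hence $c_t(\mathbf p)\le C_tk^b\,\mathbb E_{\mathbf p}q$.

Given the set of erased coordinates, $\mathbb E_{\mathbf p}q$ has mean 1. As $k\sim\mathrm{Bin}(r,u)$,
$$\kappa_t(\mu)\le1+C_t\mathbb Ek^b\le1+C'_t\big(ru+(ru)^b\big).$$
This is at most $1/\alpha$ for $u=\min\{1,c\,\alpha^{-1/b}/r\}$, if $c=c(t)>0$ is small enough.

*Second claim.* By Lemma 1, $c_r(\mathbf p)$ is the maximum of $q$ on the product of the supports. With $u_0=\mu\{0\}$ and $u_1=\mu\{1\}$, convexity gives
$$\kappa_r(\mu)=2^{r-1}\big[(u+u_0)^r+(u+u_1)^r-u^r\big]\ge(1+u)^r-2^{r-1}u^r.$$
The erasure law attains equality. The right side increases from 1 to $2^{r-1}$ on $[0,1]$. ∎

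The last expression lies between $(1+u)^r/2$ and $(1+u)^r$. This gives the logarithmic rate in Table 1.

### 5.2 Both Irrelevant Hyperedges and Noisy Nodes

**Proposition 2.** *Let $0<\theta\le1$ and $\alpha_t=1/c_t(\frac12,\dots,\frac12)$. Then $\mathcal E_t(\alpha)<1/4$ if and only if $\alpha>\alpha_t$. Moreover,*
$$\alpha_t\asymp(1+r\theta^2)^{-b},\qquad\alpha_r=\frac2{(1+\theta)^r+(1-\theta)^r},$$
*with constants depending only on $t$. For even $r$ and $t\in\{2,3\}$, we have $\alpha_t=1/(1+(r-1)\theta^2)$.*

*Proof.* Only the point mass at $1/2$ has error $1/4$, and the supremum in (2) is attained. This proves the equivalence. The formula for $\alpha_r$ follows from $c_r=\max q$.

Since $q=\sum_{|S|\text{ even}}\theta^{|S|}\prod_{j\in S}s_j$, inequality (8) gives $c_t\le3^t(1+r\theta^2)^b$. In the other direction, take $g=(\sum_{|S|=b}\prod_{j\in S}s_j)^2/\binom rb$, which has mean 1. Jensen's inequality under each product density in (1) gives $c_t\ge\binom rb\theta^{2b}$. Also $c_t\ge1$. These bounds give the order of $\alpha_t$.

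Finally, $g=(\sum_js_j)^2/r$ gives $c_t\ge1+(r-1)\theta^2$. For even $r$, let $q_0$ be the density of the uniform law on $\{s:\sum_js_j=0\}$. Its pair correlations are $-1/(r-1)$. Thus $h=q+(r-1)\theta^2q_0$ is even and has no Fourier coefficients of degree 1, 2 or 3. Lemma 1 gives the matching upper bound for $t\le3$. ∎

For $\alpha<\alpha_2$, the adversary can make the expected weight of an edge in the clique expansion independent of the labels of its endpoints. Tests of higher order can still succeed. For example, take $r=20$ and $\theta=1$. Then $\alpha_2=1/20$, while $\alpha_4\le1/190$ and $\alpha_{20}=2^{-19}$.

## 6 Conclusion

We studied prediction from a few labels when most hyperedges are chosen by an adversary. In block models, the damage is described by one quantity, the cost of making every $t$ labels of a hyperedge independent given hints. A polynomial-time estimator attains the resulting error from about $n^{t/2}$ hyperedges. At the top order, this error is the minimax risk for all but countably many $\alpha$.

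Two limitations remain. For $t<r$, optimality is proved only against low-degree polynomials. Also, the results are asymptotic: our bound on the number of labels is exponential in $\varepsilon^{-4}$, the choice of $\varepsilon$ in Theorem 2 comes from compactness, and we have not evaluated the estimator on data.

## References

[1] C. H. Nguyen and H. Mamitsuka, "Learning on hypergraphs with sparsity," arXiv:1804.00836, 2018.

[2] D. Zhou, J. Huang and B. Schölkopf, "Learning with hypergraphs: Clustering, classification, and embedding," NIPS, 2006.

[3] S. Agarwal, K. Branson and S. Belongie, "Higher order learning with graphs," ICML, 2006.

[4] M. Hein, S. Setzer, L. Jost and S. S. Rangapuram, "The total variation on hypergraphs: Learning on hypergraphs revisited," NIPS, 2013.

[5] M. Charikar, J. Steinhardt and G. Valiant, "Learning from untrusted data," STOC, 2017.

[6] M. Meister and G. Valiant, "A data prism: Semi-verified learning in the small-alpha regime," COLT, 2018.

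[7] I. Diakonikolas, D. Kane and A. Stewart, "List-decodable robust mean estimation and learning mixtures of spherical Gaussians," STOC, 2018.

[8] P. Kothari, J. Steinhardt and D. Steurer, "Robust moment estimation and improved clustering via sum of squares," STOC, 2018.

[9] V. Feldman, W. Perkins and S. Vempala, "On the complexity of random satisfiability problems with planted solutions," STOC, 2015.

[10] A. Basu, J.-T. Hsieh, A. D. Lin and P. Manohar, "Solving random planted CSPs below the $n^{k/2}$ threshold," arXiv:2507.10833, 2025.

[11] S. Allen, R. O'Donnell and D. Witmer, "How to refute a random CSP," FOCS, 2015.

[12] S. O. Chan, T. d'Orsi and J. Xu, "Strongly refuting random CSP without literals," arXiv:2604.27336, 2026.

[13] P. Anderson, P. Manohar and J. Xu, "Certifiable near-optimality: A simple framework for unifying search and refutation for (semi)random CSPs," arXiv:2609.38367, 2026.

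[14] K. Makarychev, Y. Makarychev and A. Vijayaraghavan, "Learning communities in the presence of errors," COLT, 2016.

[15] S. B. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman and D. Steurer, "Optimal robust community detection," arXiv:2611.25157, 2026.

[16] O. Reingold, L. Trevisan, M. Tulsiani and S. Vadhan, "Dense subsets of pseudorandom sets," FOCS, 2008.

[17] M. Gutmann and A. Hyvärinen, "Noise-contrastive estimation: A new estimation principle for unnormalized statistical models," AISTATS, 2010.

[18] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," Combinatorica, 1999.

[19] T. Tao, "A correspondence principle between (hyper)graph theory and probability theory, and the (hyper)graph removal lemma," J. Anal. Math., 2007.

[20] F. G. Jeronimo, S. Srivastava and M. Tulsiani, "Near-linear time decoding of Ta-Shma's codes via splittable regularity," STOC, 2021.

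[21] B. Barak and A. Moitra, "Noisy tensor completion via the sum-of-squares hierarchy," COLT, 2016.

[22] T. Schramm and A. S. Wein, "Computational barriers to estimation from low-degree polynomials," Ann. Statist., 2022.

[23] U. Haagerup and G. Pisier, "Bounded linear operators between C\*-algebras," Duke Math. J., 1993.

[24] A. S. Bandeira, K. Lucca, P. Nizić-Nikolac and R. van Handel, "Matrix chaos inequalities and chaos of combinatorial type," STOC, 2025.

[25] R. Peled, A. Yadin and A. Yehudayoff, "The maximal probability that k-wise independent bits are all 1," Random Structures Algorithms, 2011.

[26] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.
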